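\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tg}{\mathcal{T}}
\newcommand{\tin}{\tg_\G^{\bullet}}
\newcommand{\tout}{\tg_\G^{\circ}}
\newcommand{\Jin}{J^{\bullet}}
\newcommand{\Jout}{J^{\circ}}
\newcommand{\tube}{\bar{\mathcal{S}}}
\newcommand{\sd}{\mathfrak{d}}
\newcommand{\sle}{\mathfrak{s}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}

\title{State-Augmented Linear Games with Antagonistic Error:\\
A Direct Proof and a Corrected Reach Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

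\begin{document}
\maketitle

\begin{abstract}
Sharpless, Chow and Herbert proposed to certify Hamilton-Jacobi reachability of a nonlinear system by solving a linear game in a state-augmented space, with the model error as an extra opponent. Their proof passes through two intermediate games and an earlier envelope theorem. We give a direct proof for Lipschitz dynamics, compact input and target sets, and a $C^1$ lifting function. It has one lemma: the error player can simulate the true system and replay its residual. This proves the \textit{Avoid} half of their theorem as stated. The \textit{Reach} half is false as stated, as we show with a scalar system. We prove it for the same linear game and the same error bound under one added hypothesis, that the linear value is uniformly positive where true trajectories exit the region on which the error was bounded. This hypothesis is vacuous when the region contains all trajectories from the initial state.
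\end{abstract}

\section{Preamble}

Hamilton-Jacobi reachability (HJR) decides whether a controller can steer a system into a target (\textit{Reach}), or keep it out of one (\textit{Avoid}), against a bounded disturbance. The answer is read from the sign of the value of a differential game \cite{ES,MBT}. Computing this value on a grid has a cost exponential in the dimension, while the Hopf formula evaluates suitable linear games one point at a time \cite{DO}. It is therefore useful to know when a linear game certifies a nonlinear one.

Sharpless, Chow and Herbert treated the linearization error as an adversary in \cite{SCH0}, and carried this construction to state-augmented (SA) spaces in \cite{SCH}. Their main result \cite[Thm.~2]{SCH} asserts that if the error is bounded on the lifted backward feasible tube of the target, then the sign of the linear value and the linear controller are safe for the true system. The proof extends the nonlinear dynamics to the whole SA space, relates two intermediate games to the original one by three lemmas, and obtains the comparison with the linear game from \cite[Thm.~3]{SCH0}.

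We compare the true game and the linear game directly. The ideas involved have precedents. That the error player can reproduce true trajectories is the intuition given in \cite{SCH}, where it is credited to \cite{SCH0}. Closest to our argument is the discrete-time work of Balim, Aspeel, Liu and Ozay \cite{BALO}, generalized by Aspeel and Ozay \cite{AO}. There, a lifted nonlinear step is a step of an uncertain linear system, and remaining in the domain of the error bound is imposed as a state constraint. In continuous time the corresponding identity is the chain rule, used for instance in \cite{KPZK}. Sutavani and Vaidya \cite{SV} bound game values by viscosity comparison, for a change of coordinates that preserves dimension. What remains to be handled in the setting of \cite{SCH} is that the game has no state constraint, so trajectories may leave the region where the error is bounded. This is harmless for \textit{Avoid}, but it breaks the \textit{Reach} claim.

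This note provides:
\begin{enumerate}
\item a one-lemma proof of the \textit{Avoid} guarantee of \cite{SCH} as stated, and of the \textit{Reach} guarantee under an added exit condition, with no intermediate game and no result from \cite{SCH0,SCH} (Sec.~\ref{sec:proof}),
\item a counterexample to the \textit{Reach} guarantee as stated (Sec.~\ref{sec:circle}), and
\item a proof that a non-strict form of the exit condition is necessary for an inner approximation valid at all states and times (Sec.~\ref{sec:exit}).
\end{enumerate}

\section{Preliminaries}

The setting is that of \cite{SCH}. The \emph{true} system is
\begin{equation}
\dot x = f(x,u,d), \qquad x \in \X \triangleq \mathbb{R}^{n_x},
\label{dyn}
\end{equation}
on $[t,T]$, with measurable inputs taking values in compact convex sets $\U$ and $\D$. The map $f$ is Lipschitz on $\X\times\U\times\D$, with constant $L_f$, and affine in $(u,d)$. By the Gronwall inequality, the trajectories through a bounded set are uniformly bounded, and two trajectories $\xi,\eta$ with the same inputs satisfy
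\begin{equation}
\max_{[t,T]} |\xi-\eta| \le e^{L_f(T-t)}\,|\xi(T)-\eta(T)|.
\label{gron}
\end{equation}

\subsection{Hamilton-Jacobi Reachability Problem}

The target is a compact set $\tg=\{J\le 0\}$ with $J:\X\to\mathbb{R}$ continuous. This includes the finite convex costs of \cite{SCH}. A \emph{strategy} $\sd$ maps control signals to disturbance signals without anticipation: for every $s$, controls that agree a.e.\ on $[t,s]$ have images that agree a.e.\ on $[t,s]$. If $\xi$ denotes the trajectory with $\xi(t)=x$ and inputs $(u,\sd[u])$, the \textit{Reach} and \textit{Avoid} values are
\begin{equation}
\begin{aligned}
V(x,t) &\triangleq \sup_{\sd}\inf_{u} J(\xi(T)),\\
V^-(x,t) &\triangleq \inf_{\sd}\sup_{u} J(\xi(T)).
\end{aligned}
\label{values}
\end{equation}
We say that $u$ \emph{wins} against $\sd$ if $\xi(T)\in\tg$ in the \textit{Reach} game, or $\xi(T)\notin\tg$ in the \textit{Avoid} game. A state is \emph{winning} if every strategy has a winning reply. In \cite{SCH}, the winning states are the backward reachable set $\mathcal{R}$ for \textit{Reach} and the complement of $\mathcal{R}^-$ for \textit{Avoid}.

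The backward feasible tube $\tube$ consists of all states visited during $[t,T]$ by trajectories with $\xi(T)\in\tg$, under any inputs. It is compact by Filippov's theorem \cite{Fil}.

The following classical result serves, here as in \cite{SCH}, only to identify viscosity solutions with game values.

\begin{Theorem}[Evans--Souganidis \cite{ES}]\label{thm:ES}
Under the above assumptions, $V$ is the unique continuous viscosity solution of
\begin{equation}
\partial_\tau V+\min_{u\in\U}\max_{d\in\D}\nabla V\cdot f(x,u,d)=0,\quad V(\cdot,T)=J.
\label{pde}
\end{equation}
The same holds for $V^-$ with $\max_u\min_d$.
\end{Theorem}

The data in \cite{ES} are bounded and Lipschitz. The form above is the standard extension by local comparison on cones of dependence \cite[Ch.~III and VIII]{BCD}.

\subsection{State Augmented Systems}

Let $\Psi(x)=(x,\psi(x))$ be a $C^1$ lifting function into $\G\triangleq\mathbb{R}^{n_k}$, and let $\kappa(g,u,d)=Kg+L_1u+L_2d$ be any linear model on $\G$. Its \emph{residual} is the continuous function
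\begin{equation}
r(x,u,d)\triangleq\nabla\Psi(x)f(x,u,d)-\kappa(\Psi(x),u,d).
\label{res}
\end{equation}
For a compact set $\Omega\subset\X$ and a fixed norm $\|\cdot\|$, put
\[
\delta^*(\Omega)\triangleq\max_{\Omega\times\U\times\D}\|r\|.
\]
The error bound used in \cite{SCH} is $\delta^*(\tube)$.

\section{RESULTS}

Let $\tin=\{\Jin\le0\}$ and $\tout=\{\Jout\le0\}$ be compact subsets of $\G$, with $\Jin,\Jout$ continuous, such that for all $y\in\X$,
\begin{equation}
\Psi(y)\in\tin \implies y\in\tg \implies \Psi(y)\in\tout.
\label{targets}
\end{equation}
These are the inner and outer targets of \cite{SCH}. For $\delta\ge0$, the \emph{linear game} has dynamics
\begin{equation}
\dot\zeta=\kappa(\zeta,u,d)+\eps,\qquad \eps\in\E\triangleq\{\|\eps\|\le\delta\},
\label{lin}
\end{equation}
and the opponent chooses $(d,\eps)\in\D\times\E$. Let $W$ be its \textit{Reach} value with cost $\Jin$, and $W^-$ its \textit{Avoid} value with cost $\Jout$. By Theorem~\ref{thm:ES} applied to \eqref{lin}, these are the viscosity solutions denoted $V_{\G,\delta}$ and $V^-_{\G,\delta}$ in \cite{SCH}.

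If a true trajectory with $\xi(t)=x\in\Omega$ leaves the compact set $\Omega$, its \emph{exit} is the pair $(\xi(\sigma),\sigma)$, where $\sigma=\inf\{\tau\mid\xi(\tau)\notin\Omega\}$. Let $\Gamma(x)\subseteq\partial\Omega\times[t,T)$ be the set of all such exits.

\begin{Theorem}\label{thm:main}
Let $\Omega\subset\X$ be compact and $\delta\ge\delta^*(\Omega)$.

(a) (Avoid) If $\Omega\supseteq\tube$, then for every $x\in\X$,
\[
W^-(\Psi(x),t)>0\implies V^-(x,t)>0.
\]

(b) (Reach) If $x\in\Omega$ satisfies the exit condition
\begin{equation}
\inf_{(y,\sigma)\in\Gamma(x)}W(\Psi(y),\sigma)>0,
\label{exit}
\end{equation}
where $\inf\emptyset=+\infty$, then
\[
W(\Psi(x),t)\le0\implies V(x,t)\le0.
\]

Moreover, under the hypotheses of either part, each strategy $\sd$ of the true game has a counterpart $\sle$ in the corresponding linear game such that every control that wins against $\sle$ from $\Psi(x)$ wins against $\sd$ from $x$.
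\end{Theorem}

The last assertion is the controller guarantee. If $\Psi(x)$ is winning in the linear game, then any optimal reply to $\sle$ wins there, and hence wins against $\sd$ in the true system. In particular, $x$ is winning. Optimal controls are understood in this way, as replies to strategies, in the proof in \cite{SCH}. Feedback laws are covered by Corollary~\ref{cor:fb}. We prove the statements on values and on controls separately, because a zero \textit{Reach} value need not make a state winning when the target is closed \cite{HMFTH}.

With $\Omega=\tube$ and $\delta=\delta^*(\tube)$, Theorem~\ref{thm:main} gives every conclusion of \cite[Thm.~2]{SCH}, and \eqref{exit} is the only added hypothesis. \emph{Without it, the Reach conclusions are false} (Sec.~\ref{sec:circle}). There are two simple ways to meet it for all $x\in\tube$.
\begin{itemize}
\item Keep $\Omega$ and $\delta$, and check that $W(\Psi(y),\tau)>0$ on the compact set $\partial\Omega\times[t,T]$. This involves only the linear value.
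\item Let $\Omega$ be the closure of the union of all true trajectories with $\xi(t)\in\tube$. Then $\Gamma(x)=\emptyset$, so the whole statement of \cite{SCH} holds once $\delta^*(\tube)$ is replaced by $\delta^*(\Omega)$.
\end{itemize}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Throughout, true trajectories $\xi$ start at $x$ and linear trajectories $\zeta$ start at $\Psi(x)$. Let $\Pi$ be the Euclidean nearest-point map onto $\E$.

\begin{Lemma}[Replay of the Residual]\label{lem:replay}
Given $\sd$ and $u$, let $\xi$ be the true trajectory with inputs $(u,\sd[u])$, and put
\[
\rho\triangleq r(\xi,u,\sd[u]),\qquad \hat\sd[u]\triangleq(\sd[u],\Pi\rho).
\]
Then $\hat\sd$ is a strategy of the linear game, and its trajectory under $u$ satisfies
\begin{equation}
|\zeta(\tau)-\Psi(\xi(\tau))|\le e^{|K|(T-t)}\!\int_t^\tau\!\dist(\rho(s),\E)\,ds.
\label{replay}
\end{equation}
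In particular, $\zeta(\tau)=\Psi(\xi(\tau))$ if $\xi([t,\tau])\subseteq\Omega$.
\end{Lemma}

\begin{proof}
The signal $\Pi\rho$ is measurable and takes values in $\E$. Up to any time, it is determined a.e.\ by $u$ up to that time, since $\sd[u]$ and $\xi$ are. By the chain rule, $w=\Psi(\xi)-\zeta$ solves $\dot w=Kw+\rho-\Pi\rho$ a.e., with $w(t)=0$. Variation of constants gives \eqref{replay}. Finally, $\rho\in\E$ while $\xi\in\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Avoid]
Take $\sle=\hat\sd$. If $\xi(T)\in\tg$, then $\xi$ lies in $\tube\subseteq\Omega$, so $\zeta(T)=\Psi(\xi(T))\in\tout$. Thus a control that loses against $\sd$ loses against $\sle$.

For the values, suppose $V^-(x,t)\le0$. Choose $\sd_n$ that holds the true cost below $1/n$, and then a reply $u_n$ to $\hat\sd_n$ with
\[
\Jout(\zeta_n(T))\ge W^-(\Psi(x),t)-1/n.
\]
Along a subsequence, $\xi_n(T)\to y\in\tg$. The true trajectory $\eta_n$ that has the inputs of $\xi_n$ and ends at $y$ lies in $\tube$, so its residual lies in $\E$. By \eqref{gron}, $\xi_n-\eta_n\to0$ uniformly. As $r$ is uniformly continuous on bounded sets, $\dist(\rho_n,\E)\to0$ uniformly. Now \eqref{replay} gives $\zeta_n(T)\to\Psi(y)$, whence $W^-(\Psi(x),t)\le\Jout(\Psi(y))\le0$.
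\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Reach]
Fix $m>0$ below the infimum in \eqref{exit}. For each $(y,\sigma)\in\Gamma(x)$, the definition of $W$ provides a strategy on $[\sigma,T]$ that forces a cost above $m$ from $\Psi(y)$. Given $\sd$, let $\sle$ follow $\hat\sd$ until $\xi$ exits $\Omega$, if it does, and then follow the strategy chosen for that exit. This is the usual concatenation of dynamic programming. It is non-anticipative, because two controls that agree a.e.\ up to time $s$ either have the same exit before $s$ or both have none before $s$.

By Lemma~\ref{lem:replay}, $\zeta=\Psi(\xi)$ up to the exit, so an exit leads to a cost above $m$. Hence, for every reply to $\sle$,
\begin{equation}
\Jin(\zeta(T))\le m\implies\zeta(T)=\Psi(\xi(T)).
\label{key}
\end{equation}
By \eqref{targets}, a control that wins against $\sle$ therefore has $\xi(T)\in\tg$.

If $W(\Psi(x),t)\le0$, choose replies $u_n$ to $\sle$ with cost at most $m/n$, and pass to a subsequence with $\xi_n(T)\to y$. Then \eqref{key} gives $\Jin(\Psi(y))\le0$, so $\inf_uJ(\xi(T))\le J(y)\le0$. Since $\sd$ was arbitrary, $V(x,t)\le0$.
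\end{proof}

This completes the proof. The same reasoning applies to feedback laws. Call $k:\G\times[t,T]\to\U$ \emph{optimal} if $W$ is nonincreasing (\textit{Reach}), or $W^-$ is nondecreasing (\textit{Avoid}), along every solution of \eqref{lin} on a subinterval of $[t,T]$ with $u=k(\zeta,\tau)$. When the value is $C^1$, its HJ equation shows that the gradient law of \cite{SCH} is optimal.

\begin{Corollary}[Feedback Control]\label{cor:fb}
Assume the hypotheses of Theorem~\ref{thm:main}(a) and $W^-(\Psi(x),t)>0$, or those of Theorem~\ref{thm:main}(b) and $W(\Psi(x),t)\le0$. If $k$ is optimal, then every true trajectory from $x$ with $u=k(\Psi(\xi),\tau)$ has $\xi(T)\notin\tg$ or $\xi(T)\in\tg$, respectively, whatever the disturbance.
\end{Corollary}

\begin{proof}
While $\xi\in\Omega$, the curve $\Psi(\xi)$ solves \eqref{lin} under $k$ with $\eps=r(\xi,u,d)$. For \textit{Avoid}, $\xi(T)\in\tg$ would keep $\xi$ in $\Omega$ and give $\Jout(\Psi(\xi(T)))>0$, contrary to \eqref{targets}. For \textit{Reach}, an exit would have $W\le0$, contrary to \eqref{exit}. So there is none, and $\Jin(\Psi(\xi(T)))\le0$.
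\end{proof}

\section{DEMONSTRATION}

This section explains why the \textit{Reach} statement had to change. Theorem~\ref{thm:main} does not depend on it.

\subsection{Circle System}\label{sec:circle}

Let $\varphi:\mathbb{R}\to(0,\infty)$ be smooth, constant outside a compact set, and equal to $\sqrt{25-x^2}$ on $[-4,4]$. Take $\U=\D=\{0\}$, $T-t=\pi/2$, and
\begin{gather*}
\dot x=\varphi(x),\quad \Psi(x)=(x,\varphi(x)),\quad \kappa(g)=(g_2,-g_1),\\
\tg=[3,4],\qquad \tin=\tout=[3,4]\times[-5,5].
\end{gather*}
Use the convex costs $J(x)=|x-\tfrac72|-\tfrac12$ and $\Jin(g)=\Jout(g)=\max\{J(g_1),|g_2|-5\}$. These data meet the hypotheses of \cite[Thm.~2]{SCH}, and both implications in \eqref{targets} are equivalences.

Let $\beta=\arcsin\frac45$, so that $\arcsin\frac35=\frac\pi2-\beta$. The trajectories ending in $\tg$ are $5\sin(\theta+\tau-T)$ with $\theta\in[\frac\pi2-\beta,\beta]$. Their angles fill $[-\beta,\beta]$, so $\tube=[-4,4]$. On this interval $r=(0,\varphi'\varphi+x)=0$. Thus $\delta^*(\tube)=0$, and the linear game with this bound is the quarter turn $(g_1,g_2)\mapsto(g_2,-g_1)$.

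Start at $x=5/\sqrt2\in\tube$. The point $\Psi(x)=(x,x)$ is carried to $(x,-x)$, which is interior to $\tin$. The true state has speed at least $3$ on $[3,4]$, so it passes $4$ within time $1/3$, and it never turns back. Therefore
\[
W(\Psi(x),t)<0<V(x,t).
\]
Both the value claim and the controller claim for \textit{Reach} in \cite[Thm.~2]{SCH} fail. Condition \eqref{exit} detects this, since $W$ is still negative at the exit through $y=4$.

The gap is in the proof of \cite[Cor.~1]{SCH}. Let $P$ be the projection of $\G$ onto the first $n_x$ coordinates. That proof needs the error bound on the backward tube of the augmented target under the extended dynamics
\[
f_\G(g,u,d)\triangleq\nabla\Psi(Pg)f(Pg,u,d),
\]
but it checks only trajectories on the manifold $\Psi(\X)$. In our example, $f_\G-\kappa=(2x,0)\ne0$ at the point $(x,-x)\in\tin$.

\subsection{The Exit Condition}\label{sec:exit}

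A condition of this kind is forced if the linear game is to give an inner approximation at all states and times.

\begin{Proposition}[Necessity up to Equality]
Let $\Omega\supseteq\tube$ be compact and $\delta\ge\delta^*(\Omega)$. The implication
\[
W(\Psi(y),\tau)<0\implies V(y,\tau)\le0
\]
holds on all of $\X\times[t,T]$ if and only if $W(\Psi(y),\tau)\ge0$ for all $y\notin\Omega$ and $\tau\in[t,T]$. In that case $W(\Psi(y),\tau)\ge0$ on $\partial\Omega\times[t,T]$.
\end{Proposition}

\begin{proof}
If $V(y,\tau)\le0$, then trajectories from $(y,\tau)$ end arbitrarily near $\tg$. By \eqref{gron}, $y$ is a limit of points of $\tube$, so $y\in\Omega$. This proves necessity, and the boundary inequality follows by continuity.

Conversely, assume the inequality outside $\Omega$, hence on $\partial\Omega$, and let $W(\Psi(y),\tau)=-c<0$. Then $y\in\Omega$. Replacing $\Jin$ by $\Jin+c$ preserves \eqref{targets} and adds $c$ to $W$. The new value is at least $c$ at every exit, so Theorem~\ref{thm:main}(b) applies from $(y,\tau)$.
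\end{proof}

Alternatively, one can assume the off-manifold bound that the argument of \cite{SCH} requires. That version has a short direct proof as well.

\begin{Proposition}[Error Bounded off the Manifold]\label{prop:off}
Suppose that $\nabla\Psi$ is locally Lipschitz, and that $\|f_\G-\kappa\|\le\delta$ along every trajectory of $f_\G$ on $[t,T]$ that ends in $\tin$. Then the Reach conclusions of Theorem~\ref{thm:main} hold for every $x\in\X$, without \eqref{exit}.
\end{Proposition}

\begin{proof}
The trajectories of $f_\G$ are the curves $\Psi(\eta)+c$, with $\eta$ a true trajectory and $c\in\ker P$ constant. Given $\sd$, let $\sle$ play $\sd$ together with the feedback $\eps=\Pi\big((f_\G-\kappa)(\zeta,u,d)\big)$. The closed loop is locally Lipschitz with linear growth, so $\sle$ is a strategy.

Suppose that replies $u_n$ give $\zeta_n(T)\to g\in\tin$. The trajectory $\gamma_n$ of $f_\G$ with inputs $(u_n,\sd[u_n])$ and $\gamma_n(T)=g$ solves the same closed-loop equation as $\zeta_n$. All these curves are uniformly bounded. The Gronwall inequality, applied backward to the closed loop, gives $\gamma_n(t)\to\Psi(x)$. Applied forward to $f_\G$, it then gives $\Psi(\xi_n(T))\to g$. Hence $\xi_n(T)\to Pg$ and $\Psi(Pg)=g$, so $Pg\in\tg$.

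A constant sequence yields the controller claim. If $W(\Psi(x),t)\le0$, a subsequence of a minimizing sequence of replies yields $\inf_uJ(\xi(T))\le0$, which is the value claim.
\end{proof}

When $\Psi$ is the identity, $\delta\ge\delta^*(\tube)$ already implies the hypothesis of Proposition~\ref{prop:off}. The failure in Sec.~\ref{sec:circle} is therefore caused by the augmentation.

\section{CONCLUSION}

A linear game with antagonistic error can be compared with the true game in one step, by letting the error replay the true residual. For \textit{Avoid}, the trajectories that matter end in or near the target, so a bound on the backward tube suffices, as claimed in \cite{SCH}. For \textit{Reach}, the linear model may arrive at its target after the true state has left that tube. The guarantee holds when the linear value rules out such exits, or when the error is bounded on a region that the true state cannot leave.

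\end{document}
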